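# Second-order optimality conditions for strict local Pareto minima with arbitrary ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luu and Tung obtained second-order necessary conditions for strict local Pareto minima of order two with finitely many locally Lipschitz objectives. We prove a Fritz John second-order rule in Banach spaces for objectives ordered by arbitrary closed convex cones. The rule applies in directions admitting second-order tangent vectors. The constraint cones are assumed normally compact, and the epigraphs closed and partially normally compact, but the objective cones need neither interior points nor compactness. For a cone in a separable space that is not normally compact, no slower growth than order two guarantees a multiplier. In the setting of Luu and Tung, the rule strictly strengthens their main theorem. Under lower semicontinuity, we also characterize strict minima of order two by an approximate Karush–Kuhn–Tucker condition, without constraint qualifications.

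*Key words and phrases:* Strict local Pareto minima; Ordering cones with empty interior; Páles–Zeidan derivatives; Limiting normals

*2020 Mathematics Subject Classification:* 90C46; 90C29; 49J52

## 1. Introduction

Strict efficiency, introduced by Jiménez [10], extends quadratic growth to vector optimization. Second-order conditions for Lipschitz problems in terms of the Páles–Zeidan derivative [15] were studied by Constantin [6, 7] and by Xiao, Tuyen, Yao and Wen [16]. Luu and Tung [12, Theorem 3.2] showed that, at a strict local Pareto minimum of order two and for a critical direction $u\ne0$, no second-order tangent vector $v$ to the constraint set associated with $u$ satisfies

$$
\begin{aligned}
f_k^0(\bar x;v)+f_{k,+}^{00}(\bar x;u)&\le0\quad(k\in J(\bar x,u)),\\
g_i^0(\bar x;v)+g_{i,+}^{00}(\bar x;u)&<0\quad(i\in I(\bar x,u)).
\end{aligned}\tag{1.1}
$$

The notation is recalled in Section 4. That theorem concerns finitely many Lipschitz objectives, and it gives no information when the second group of inequalities is inconsistent by itself.

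For smooth finite-dimensional problems with nonconvex sets, Gfrerer, Ye and Zhou [9] and Ouyang, Ye and Zhang [14] derived second-order rules with limiting normals under directional constraint qualifications. For infinite-dimensional objectives, even the exact first-order rules in [13, 18] rest on a compactness property of the ordering cone or of the objective. The positive cones of $\ell^2$ and $L^2(0,1)$ lack this property. The sequential second-order conditions in [1, 11] need no constraint qualification, but they are necessary conditions for smooth finite-dimensional problems.

We show that growth of order two can replace the compactness of the objective cone, for nonsmooth data and under hypotheses (H1), (H2) below. In separable spaces we determine exactly which growth rates have this effect.

Section 2 fixes the notation. Section 3 contains the multiplier rule and its sharpness. In Section 4 we return to the setting of [12] and strengthen (1.1). Section 5 gives a necessary and sufficient condition that uses neither (H1) nor (H2).

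## 2. Preliminaries

Put $J=\{1,\dots,m\}$, $I=\{m+1,\dots,m+l\}$ and $L=\{0\}\cup J\cup I$. Let $X$ and $Y_j$ $(j\in J\cup I)$ be real Banach spaces. Let $K_j\subset Y_j$ be closed convex cones with positive dual cones $K_j^+$. Let $f_k$ $(k\in J)$ and $g_i$ $(i\in I)$ map subsets of $X$ into $Y_k$ and $Y_i$. Let $C\subset X$, and let $B\subset X$ be closed and convex. We consider

$$
(MP)\qquad\min\{f(x):x\in M\},\qquad M:=\{x\in B\cap C:\ g_i(x)\in-K_i\ (i\in I)\}.
$$

Fix $\bar x\in M$ in the domain of $f=(f_k)_{k\in J}$. Set $\varphi_k=f_k-f_k(\bar x)$, $\varphi_i=g_i$, $Y_0=\{0\}$, and

$$
E_j:=\{(x,y):y\in\varphi_j(x)+K_j\}\quad(j\in J\cup I),\qquad E_0:=C\times\{0\}.
$$

**The sets $E_j$ are assumed closed**, except in Section 4. Since the problem is local, the data may first be restricted to a closed ball around $\bar x$. This covers lower semicontinuous real functions ($K_j=\mathbb R_+$) and continuous equality constraints ($K_i=\{0\}$).

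For vectors and functionals write $y_J=(y_k)_{k\in J}$ and $\|y_J\|=(\sum_k\|y_k\|^2)^{1/2}$. With $d(\cdot\,;S)$ the distance to $S$, put

$$
d_k(x):=d(\varphi_k(x);-K_k),\qquad\Phi(x):=\Big(\sum_{k\in J}d_k(x)^2\Big)^{1/2},
$$

where $d_k=+\infty$ outside the domain of $f_k$. Following [10], $\bar x$ is a *strict local Pareto minimum of order two with constant $\alpha>0$* if

$$
\Phi(x)\ge\alpha\|x-\bar x\|^2\quad\text{for all }x\in M\text{ near }\bar x.\tag{2.1}
$$

For $Y_k=\mathbb R$ and $K_k=\mathbb R_+$, this is condition $(*)$ of [12].

If all the spaces are Asplund, $N(S;\cdot)$ denotes the Fréchet normal cone. Otherwise it denotes the Clarke normal cone. In both cases it commutes with finite products and is the usual normal cone for convex sets. We use two known facts about a closed subset $S$ of a finite product of these spaces and $\mathbb R$.

**(E)** [8] If $\psi$ is continuous and bounded below on $S$, $p_0\in S$ and $\gamma>0$, then some $\hat p\in S$ satisfies $\psi(\hat p)+\gamma\|\hat p-p_0\|\le\psi(p_0)$ and minimizes $\psi+\gamma\|\cdot-\hat p\|$ on $S$.

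**(F)** ([4, Section 2.4], [13, Theorem 2.33]) If a continuous convex function $\psi$ attains its minimum over $S$ at $\hat p$, then for every $\varepsilon>0$ there are $p'$ and $q\in S$ within $\varepsilon$ of $\hat p$, together with $p^*\in\partial\psi(p')$ and $q^*\in N(S;q)$, such that $\|p^*+q^*\|\le\varepsilon$.

Normals to $E_j$ are written $(\xi,-\lambda)$. Since $E_j+\{0\}\times K_j\subset E_j$, we have $\lambda\in K_j^+$. For $u\in X$, consider bounded sequences of normals to $E_j$ at points $(x_n,w_n)$ with

$$
(x_n-\bar x)/t_n\to u,\qquad w_n/t_n\to0\qquad\text{for some }t_n\downarrow0.
$$

Let $N_j(u)$ be the set of their weak\* limits in the Asplund case, and of their weak\* cluster points otherwise. The following descriptions are standard [4, 13].

- **(N1)** If $\varphi_j$ is $C^1$ near $\bar x$, normals at nearby points $(x,w)$ satisfy $\xi=\varphi_j'(x)^*\lambda$. Elements of $N_j(u)$ satisfy $\xi=\varphi_j'(\bar x)^*\lambda$.
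- **(N2)** If the spaces are Asplund and $\varphi_j$ is $\Lambda$-Lipschitz near $\bar x$, such normals are also normal to the graph of $\varphi_j$ at $(x,\varphi_j(x))$. Hence $\|\xi\|\le\Lambda\|\lambda\|$, and elements of $N_j(u)$ satisfy $\xi\in D^*\varphi_j(\bar x)(\lambda)$, where $D^*$ is the normal coderivative.
- **(N3)** If $\varphi_j$ is real and $\Lambda$-Lipschitz near $\bar x$, and $K_j=\mathbb R_+$, then $\|\xi\|\le\Lambda\lambda$. Elements of $N_j(u)$ have the form $(\lambda x^*,-\lambda)$ with $x^*\in\partial\varphi_j(\bar x)$. Here $\partial$ is the limiting subdifferential in the Asplund case and the Clarke subdifferential otherwise.

For a sequence $\tau=(t_n)$ with $t_n\downarrow0$ and a set $S\subset X$, define

$$
T^2_\tau(S;u):=\{v:\ \exists v^n\to v,\ \bar x+t_nu+\tfrac12t_n^2v^n\in S\text{ for large }n\}.
$$

The set $T^2_\tau(E_j;u)\subset X\times Y_j$ is defined in the same way, with base point $(\bar x,0)$ and direction $(u,0)$.

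A cone $K$ is *normally compact* if every bounded net in $K^+$ that tends weak\* to $0$ tends to $0$ in norm. This holds in finite dimensions and when $\operatorname{int}K\ne\emptyset$.

The set $E_j$ is *partially normally compact* if there are $\Lambda\ge0$ and a finite set $F\subset X$ such that

$$
\|\xi\|\le\Lambda\|\lambda\|+\max_{h\in F}|\langle\xi,h\rangle|
$$

for all normals at points near $(\bar x,0)$. This holds if $\dim X<\infty$, in each of the cases (N1)–(N3), and for $E_0$ when $C=X$. Both notions are variants of those in [13]. Our hypotheses are:

- **(H1)** The constraint cones $K_i$ $(i\in I)$ are normally compact.
- **(H2)** All the sets $E_j$ are partially normally compact, or $B=X$ and all but one of them are.

## 3. Dual Second-Order Necessary Conditions for Arbitrary Ordering Cones

We start with a mean value inequality with multipliers. Its proof builds on the arguments of Zagrodny [17] and of Clarke and Ledyaev [5] (see also [2]), and on Clarke's use of a maximum function [4, Section 6.1]. Its last assertion uses the following condition.

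**(W)** In either the norm topology or the weak topology, bounded sequences in $B$ have convergent subsequences, the sets $E_i$ $(i\in I\cup\{0\})$ are sequentially closed, and the functions $d_k$ are sequentially lower semicontinuous.

**Proposition 3.1.** *Let $z\in X$ and $c,\eta>0$ satisfy*

$$
\Phi(x)+\eta\|x-z\|>c\quad(\forall x\in M).\tag{3.1}
$$

*Let $(z_j,y_j)\in E_j$ $(j\in L)$ and $\varepsilon>0$. Then there exist $\kappa\in[0,1]$, $(x_j,w_j)\in E_j$ and $(\xi_j,-\lambda_j)\in N(E_j;(x_j,w_j))$ such that:*

(a) $\|x_j-z\|\le\|z_j-z\|+c/\eta+\varepsilon$ *and* $\|w_j\|\le\|y_j\|+c+\varepsilon$;

(b) $\|\lambda_J\|\le\kappa+\varepsilon$;

(c) *for all $x\in B$,*

$$
\sum_{j\in L}\big(\langle\lambda_j,y_j\rangle+\langle\xi_j,x-z_j\rangle\big)\ge\kappa c-\varepsilon-(\kappa\eta+\varepsilon)\|x-z\|;
$$

(d) $\big|\kappa+\max_{j\in L,\,i\in I\cup\{0\}}\{\|\xi_j\|,\|\lambda_i\|\}-1\big|\le\varepsilon$.

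*Under* (W), *one can instead obtain* (a)–(c) *with $\kappa=1$.*

**Proof.** (i) Let $\Gamma$ be the closure of $\{s(1,x-z):s\ge0,\ x\in B\}$. This is a convex cone in $\mathbb R\times X$, and $(1,h)\in\Gamma$ if and only if $z+h\in B$. Put

$$
\Omega:=\{(s,h)\in\Gamma:s\le1\}\times\prod_{j\in L}E_j.
$$

We write $p=(s,h,(x_j,w_j)_{j\in L})$ and use the sum norm. Define the affine maps

$$
a_j(p)=x_j-z-h-(1-s)(z_j-z),\qquad b_j(p)=w_j-(1-s)y_j,
$$

and the continuous convex functions

$$
\Theta(p)=\|b_J(p)\|+\eta\|h\|-cs,\qquad R(p)=\sum_{j\in L}\|a_j(p)\|+\sum_{i\in I}\|b_i(p)\|.
$$

We have $\Theta\ge-c$ on $\Omega$, and $\Theta=R=0$ at $p_0=(0,0,(z_j,y_j)_j)\in\Omega$.

No $p\in\Omega$ has $s=1$, $R(p)=0$ and $\Theta(p)\le0$. Indeed, all $x_j$ would equal $x:=z+h\in B$, and all $w_i$ would vanish. Then $x\in M$ and $\Phi(x)+\eta\|x-z\|\le\|w_J\|+\eta\|h\|\le c$, contrary to (3.1).

(ii) Fix $\gamma>0$. We construct $\bar p,q\in\Omega$, a point $p'$, numbers $\kappa\in[0,1]$ and $\nu\ge0$, and functionals

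$$
p^*\in\kappa\,\partial\Theta(p')+\nu\,\partial R(p'),\qquad q^*\in N(\Omega;q),
$$

such that, with $s_q$ the first coordinate of $q$,

$$
\Theta(\bar p)\le0,\quad R(\bar p)\le\gamma,\quad\|q-\bar p\|\le2\gamma,\quad s_q<1,\quad\|p^*+q^*\|\le3\gamma.\tag{3.2}
$$

Apply (E) to $\Theta$ on $S=\{p\in\Omega:R(p)=0\}$, starting from $p_0$. We get $\bar p\in S$ with $\Theta(\bar p)\le0$ such that

$$
\tilde\Theta:=\Theta-\Theta(\bar p)+\gamma\|\cdot-\bar p\|\ge0\quad\text{on }S.
$$

By (i), the first coordinate $\bar s$ of $\bar p$ is less than $1$. Choose $\sigma\in(0,\gamma]$ with $\bar s+2\sigma<1$.

The function $\psi=\max\{\tilde\Theta+\sigma^2,R\}$ is positive on $\Omega$, and $\psi(\bar p)=\sigma^2$. By (E), some $\hat p\in\Omega$ with $\|\hat p-\bar p\|\le\sigma$ minimizes $\psi+\sigma\|\cdot-\hat p\|$ on $\Omega$. Apply (F) to this function with a tolerance at most $\sigma$, chosen so small that $\psi(p')>0$. The convex rules for sums and maxima give (3.2), with

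$$
\nu=1-\kappa,\qquad R(p')>0\ \text{ if }\nu>0.\tag{3.3}
$$

Now assume (W). We claim that, for large $\nu$, no $p\in\Omega$ has $s=1$ and $\Theta(p)+\nu R(p)\le0$. Otherwise there are points $p^n\in\Omega$ with $s^n=1$, $\Theta(p^n)\le0$ and $R(p^n)\to0$. The points $z+h^n\in B$ are bounded, so a subsequence converges, in the topology of (W), to some $x\in B$. Along it, $x_j^n\to x$ in that topology and $w_i^n\to0$. Hence $x\in M$. Since $d_k(x_k^n)\le\|w_k^n\|$, lower semicontinuity gives $\Phi(x)+\eta\|x-z\|\le c$, contrary to (3.1).

Take such a $\nu\ge c/\gamma$ and apply (E) to $\Theta+\nu R$ on $\Omega$, starting from $p_0$. The resulting point $\bar p$ satisfies $\Theta(\bar p)+\nu R(\bar p)\le0$. Therefore $\Theta(\bar p)\le0$, $R(\bar p)\le\gamma$ and $\bar s<1$. Then (F) gives (3.2) with $\kappa=1$.

(iii) Let $(x_j,w_j)$ and $(\xi_j,-\lambda_j)$ be the $E_j$-components of $q$ and $q^*$. At $\bar p$ we have $\|h\|\le c/\eta$, $\|b_J\|\le c$ and $R\le\gamma$. Hence (a) holds with $3\gamma$ in place of $\varepsilon$.

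By the convex chain rule, $p^*$ is the linear part of an affine function

$$
p\mapsto\sum_{j\in L}\big(\langle\hat\lambda_j,b_j(p)\rangle-\langle\hat\xi_j,a_j(p)\rangle\big)+\langle\theta,h\rangle-\kappa cs,
$$

where

$$
\|\hat\lambda_J\|\le\kappa,\qquad\|\theta\|\le\kappa\eta,\qquad\max_{j\in L,\,i\in I\cup\{0\}}\{\|\hat\xi_j\|,\|\hat\lambda_i\|\}\le\nu.
$$

The last bound is an equality if $R(p')>0$. The $(x_j,w_j)$-component of $p^*$ is $(-\hat\xi_j,\hat\lambda_j)$. By (3.2), therefore,

$$
\|\xi_j-\hat\xi_j\|\le3\gamma,\qquad\|\lambda_j-\hat\lambda_j\|\le3\gamma.\tag{3.4}
$$

For small $\gamma$ this gives (b), and it gives (d) when (3.3) holds.

Finally, let $x\in B$. Since $s_q<1$ and $\Gamma$ is a convex cone, $e=(1,x-z,0)$ is a feasible direction of $\Omega$ at $q$. Thus $\langle q^*,e\rangle\le0$, and $\langle p^*,e\rangle\ge-3\gamma(1+\|x-z\|)$. Written out, this is

$$
\sum_{j\in L}\big(\langle\hat\lambda_j,y_j\rangle+\langle\hat\xi_j,x-z_j\rangle\big)+\langle\theta,x-z\rangle-\kappa c\ge-3\gamma(1+\|x-z\|).
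$$

By (3.4), removing the hats changes the sum by at most $3\gamma\sum_j(\|y_j\|+\|z_j-z\|+\|x-z\|)$. So (c) holds for small $\gamma$, independently of $x$. ■

**Theorem 3.2.** *Let $\bar x$ be a strict local Pareto minimum of order two with constant $\alpha$, and assume* (H1) *and* (H2). *Let $u\ne0$ and $\tau$ be such that $T^2_\tau(B;u)\ne\emptyset$, and let $(v_j,r_j)\in T^2_\tau(E_j;u)$ for $j\in L$. Then there exist $(\xi_j,-\lambda_j)\in N_j(u)$, not all zero, such that*

$$
-\sum_{j\in L}\xi_j\in N(B;\bar x),\tag{3.5}
$$

$$
\sum_{j\in L}\big(\langle\lambda_j,r_j\rangle+\langle\xi_j,v-v_j\rangle\big)\ge2\alpha\|\lambda_J\|\,\|u\|^2\quad(\forall v\in T^2_\tau(B;u)).\tag{3.6}
$$

**Remark 3.1.** The objective cones $K_k$ are arbitrary. Normal compactness usually serves to keep approximate multipliers from vanishing in the weak\* limit. For the objective multipliers, the positive right-hand side of (3.8) below does this instead.

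**Proof of Theorem 3.2.** Choose $(v_j^n,r_j^n)\to(v_j,r_j)$ as in the definition of $T^2_\tau(E_j;u)$. For large $n$, put

$$
z=\bar x+t_nu,\qquad(z_j,y_j)=\big(z+\tfrac12t_n^2v_j^n,\ \tfrac12t_n^2r_j^n\big)\in E_j,
$$

$$
\delta_n=\sqrt{t_n},\qquad c_n=\alpha(1-\delta_n)^3t_n^2\|u\|^2,\qquad\eta_n=\frac{c_n}{\delta_nt_n\|u\|}\to0.
$$

Let $x\in M$. If $\|x-z\|>\delta_nt_n\|u\|$, then $\eta_n\|x-z\|>c_n$. Otherwise (2.1) gives $\Phi(x)\ge\alpha(1-\delta_n)^2t_n^2\|u\|^2>c_n$. Thus (3.1) holds.

Proposition 3.1 with $\varepsilon=t_n^3$ yields numbers $\kappa_n$ and normals $(\xi_j^n,-\lambda_j^n)$, which are bounded by (b) and (d). Dual balls of Asplund spaces are weak\* sequentially compact. So we may pass to a subsequence in the Asplund case, and to a subnet otherwise, along which $\kappa_n\to\kappa$ and $(\xi_j^n,\lambda_j^n)\to(\xi_j,\lambda_j)$ weak\*. By (a) and (b),

$$
(\xi_j,-\lambda_j)\in N_j(u),\qquad\|\lambda_J\|\le\kappa.\tag{3.7}
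$$

For fixed $x\in B$, the limit of (c) is $\langle\sum_j\xi_j,x-\bar x\rangle\ge0$. This proves (3.5).

For $v\in T^2_\tau(B;u)$, use (c) at $x=z+\frac12t_n^2v^n\in B$, where $v^n\to v$. Dividing by $t_n^2/2$, we get

$$
\sum_{j\in L}\big(\langle\lambda_j^n,r_j^n\rangle+\langle\xi_j^n,v^n-v_j^n\rangle\big)\ge2\kappa_n\alpha(1-\delta_n)^3\|u\|^2-2t_n-(\eta_n+t_n^3)\|v^n\|.
$$

The vectors converge in norm and the functionals are bounded. Hence

$$
\sum_{j\in L}\big(\langle\lambda_j,r_j\rangle+\langle\xi_j,v-v_j\rangle\big)\ge2\kappa\alpha\|u\|^2.\tag{3.8}
$$

Together with (3.7), this proves (3.6).

Suppose that all $\xi_j$ and $\lambda_j$ vanish. Since $T^2_\tau(B;u)\ne\emptyset$, inequality (3.8) forces $\kappa=0$. Then $\|\lambda_J^n\|\to0$ by (b), and $\|\lambda_i^n\|\to0$ for $i\in I$ by (H1). It follows that $\|\xi_j^n\|\to0$ whenever $E_j$ is partially normally compact. If one set is exceptional, then $B=X$, and (c) gives $\|\sum_j\xi_j^n\|\le\eta_n+t_n^3\to0$. In either case all $\|\xi_j^n\|$ tend to $0$, which contradicts (d). ■

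**Corollary 3.1.** *Let $m=1$ and $B=C=X$, and let $f$ map into a space $Y$ ordered by any closed convex cone $K$. Assume that $f$ is $C^1$ near $\bar x$, or that $X,Y$ are Asplund and $f$ is Lipschitz near $\bar x$. Let the constraints be $g_i\le0$, with $g_i$ real and Lipschitz near $\bar x$. Assume* (2.1), *and let $u\ne0$, $r\in Y$ and $r_i\in\mathbb R$ satisfy*

$$
\lim_{t\downarrow0}d\Big(\frac{f(\bar x+tu)-f(\bar x)}{t^2/2}-r;\,-K\Big)=0,\qquad\limsup_{t\downarrow0}\frac{g_i(\bar x+tu)}{t^2/2}\le r_i.
$$

*Then there are $\lambda\in K^+$ and $\mu_i\ge0$, not all zero, such that*

$$
0\in D^*f(\bar x)(\lambda)+\sum_{i\in I}\mu_i\partial g_i(\bar x),\qquad\langle\lambda,r\rangle+\sum_{i\in I}\mu_ir_i\ge2\alpha\|\lambda\|\,\|u\|^2.
$$

*In the $C^1$ case, $D^*f(\bar x)(\lambda)=\{f'(\bar x)^*\lambda\}$.*

**Proof.** The pairs $(0,r)$, $(0,r_i)$ and $(0,0)$ belong to the corresponding sets $T^2_\tau(E_j;u)$. Apply Theorem 3.2 with $v=0$ and use (N1)–(N3). If all $\mu_i$ vanish, then all $\xi_j$ vanish by (N3) and (3.5), so $\lambda\ne0$. ■

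The next theorem shows that order two is the exact threshold.

**Theorem 3.3.** *Let $K$ be a closed convex cone in a separable Banach space $Y$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.*

(A) *Whenever $X$ is a Banach space, $f:X\to Y$ is $C^2$ near $\bar x$,*

$$
d(f(x)-f(\bar x);-K)\ge\omega(\|x-\bar x\|)\quad\text{for }x\ne\bar x\text{ near }\bar x,
$$

*and $f'(\bar x)u\in-K$ for some $u\ne0$, there is $\lambda\in K^+\setminus\{0\}$ with $f'(\bar x)^*\lambda=0$.*

(B) *$K$ is normally compact, or $\limsup_{t\downarrow0}\omega(t)/t^2>0$.*

**Proof.** (B) ⇒ (A). Normalize $\|u\|=1$. Choose $t_n\downarrow0$, with $\inf_n\omega(t_n/2)/t_n^2>0$ if the second alternative in (B) holds. For $t=t_n$, put

$$
z=\bar x+tu,\qquad y=f(z)-f(\bar x)-tf'(\bar x)u=\tfrac12t^2\big(f''(\bar x)(u,u)+o(1)\big),
$$

and $c=\omega(t/2)/2$, $\eta=2c/t$, $\varepsilon=c/8$. Then $(z,y)\in E_1$. Condition (3.1) holds because $\Phi(x)\ge2c$ when $\|x-z\|\le t/2$. Also $c\le\Phi(z)\le\|y\|=O(t^2)$, so $\eta\to0$.

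Apply Proposition 3.1 with $B=C=X$ and $z_0=z_1=z$. We obtain $\kappa$, points $x_1\to\bar x$, and $\lambda\in K^+$ such that

$$
\|f'(x_1)^*\lambda\|\le\eta+\varepsilon,\qquad\langle\lambda,y\rangle\ge\kappa c-\varepsilon.
$$

For large $n$, (d) gives $\kappa\ge1/2$ and (b) gives $\|\lambda\|\le2$. Thus $\langle\lambda,y\rangle\ge c/4$, and $\|\lambda\|\ge c/(4\|y\|)$. The unit functionals $\tilde\lambda_n=\lambda/\|\lambda\|$ therefore satisfy $\|f'(x_1)^*\tilde\lambda_n\|=O(t_n)$ and

$$
\langle\tilde\lambda_n,f''(\bar x)(u,u)\rangle\ge\frac{\omega(t_n/2)}{8t_n^2}-o(1).
$$

Any weak\* cluster point of $(\tilde\lambda_n)$ lies in $K^+\cap\ker f'(\bar x)^*$. It is nonzero under either alternative in (B).

(A) ⇒ (B). Suppose that (B) fails. Bounded subsets of $Y^*$ are weak\* metrizable, so there are unit functionals $\lambda_n\in K^+$ tending weak\* to $0$. Let $(y_k)$ be dense in the unit ball of $Y$, and define

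$$
A:\ell^2\to Y,\qquad Ax=\sum_{k\ge1}2^{-k}x_ky_k.
$$

Then $A$ is compact with dense range, and $\|A^*\lambda_n\|\to0$.

Choose $t_n$ strictly decreasing to $0$ such that $\omega(t)\le4^{-n-1}t^2$ for $0<t\le t_n$. Select a subsequence of $(\lambda_n)$ and unit vectors $e_n\in Y$ inductively so that

$$
\|A^*\lambda_n\|\le4^{-n-1}t_{n+1},\qquad\Big|\Big\langle\lambda_n,\sum_{k<n}4^{-k}e_k\Big\rangle\Big|\le\frac{4^{-n}}{12},\qquad\langle\lambda_n,e_n\rangle\ge\frac{11}{12}.
$$

For $b=\sum_{k\ge1}4^{-k}e_k$, this gives $\langle\lambda_n,b\rangle\ge4^{-n}\big(\frac{11}{12}-\frac1{12}-\frac13\big)=4^{-n}/2$. If $t_{n+1}<t\le t_n$ and $\|x\|\le t$, then

$$
d(Ax+t^2b;-K)\ge\langle\lambda_n,Ax+t^2b\rangle\ge4^{-n-1}t^2\ge\omega(t).\tag{3.9}
$$

On the Hilbert space $\ell^2\times\mathbb R$, define $f(x,s)=Ax+(\|x\|^2+s^2)b$. By (3.9), $f$ has the required growth at $0$, and $f'(0)(0,1)=0$. But $f'(0)^*\lambda=0$ means $A^*\lambda=0$, which forces $\lambda=0$. Thus (A) fails. ■

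**Remark 3.2.** In Theorem 3.2, (H1) cannot be dropped for any cone $K$ in a separable space that is not normally compact. Take $A$ and $b$ as above, with $\omega(t)=t^3$. Since $A^*$ is compact, there is $a\in\ell^2\setminus A^*(Y^*)$. Consider

$$
\min\ \langle a,x\rangle+s^2\quad\text{subject to}\quad Ax+\|x\|^2b\in-K.
$$

By (3.9), feasible points near $0$ have $x=0$, so (2.1) holds with $\alpha=1$. All hypotheses of Theorem 3.2 other than (H1) hold for $u=(0,1)$. Yet (3.5) reads $\lambda a+A^*\mu=0$, which forces $\lambda=0$ and $\mu=0$.

**Example 3.4.** Let $X=\mathbb R$, $Y=L^2(0,1)$, $K=L^2_+$ and $\gamma\in[0,1)$. Put

$$
f(x)(s)=x(s-\gamma)_++x^2.
$$

For small $t>0$, we have $\Phi(t)\ge t^2$ and $\Phi(-t)^2=\gamma t^4+t^5/3$. Take $u=-1$ and $r=2$.

If $\gamma>0$, then (2.1) holds with $\alpha=\sqrt\gamma$. The multipliers are the nonnegative functions supported in $[0,\gamma]$. They satisfy $\langle\lambda,r\rangle\le2\sqrt\gamma\,\|\lambda\|$, with equality for constants on $[0,\gamma]$. So the constant in Corollary 3.1 cannot be increased.

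If $\gamma=0$, the origin is a strict minimum of order $5/2$, and no nonzero multiplier exists.

## 4. Primal Second-Order Necessary Conditions with Páles–Zeidan Derivatives

We now adopt the setting of [12]. Thus $B=X$, $Y_j=\mathbb R$, $K_j=\mathbb R_+$, and $C$ is arbitrary. The objectives and the active constraints are Lipschitz near $\bar x$, and the inactive constraints are continuous at $\bar x$.

Write $\varphi^0$ for the Clarke derivative and

$$
\varphi^{00}_+(\bar x;u)=\limsup_{t\downarrow0}\frac{\varphi(\bar x+tu)-\varphi(\bar x)-t\varphi^0(\bar x;u)}{t^2/2}.
$$

A tangent direction $u$ to $C$ is *critical* if $\varphi_j^0(\bar x;u)\le0$ for all objectives and active constraints. The sets $J(\bar x,u)$ and $I(\bar x,u)$ consist of those of their indices for which equality holds.

For $v_0\in T^2_\tau(C;u)$, compute $N_0(u)$ for $\operatorname{cl}C$ and put

$$
V:=\{v\in X:\langle\xi,v-v_0\rangle\le0\ \text{ whenever }(\xi,0)\in N_0(u)\}.
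$$

If $C$ is convex, one may take $V:=T^2_\tau(C;u)$ instead. In both cases $v_0\in V$, and $V=X$ when $C=X$.

**Theorem 4.1.** *Assume* (2.1). *Let $u\ne0$ be critical and $v_0\in T^2_\tau(C;u)$. For $j\in P:=J(\bar x,u)\cup I(\bar x,u)$, let $r_j\ge\varphi^{00}_{j,+}(\bar x;u)$ be real numbers. Then there are $x_j^*\in\partial\varphi_j(\bar x)$ and $\lambda_j\ge0$ $(j\in P)$, with the $\lambda_j$ not all zero, such that*

$$
\sum_{j\in P}\lambda_j\big(\langle x_j^*,v\rangle+r_j\big)\ge2\alpha\Big(\sum_{k\in J(\bar x,u)}\lambda_k^2\Big)^{1/2}\|u\|^2\quad(\forall v\in V).\tag{4.1}
$$

*In particular, no $v\in V$ satisfies*

$$
\begin{aligned}
&\Big(\sum_{k\in J(\bar x,u)}\big(\langle x_k^*,v\rangle+r_k\big)_+^2\Big)^{1/2}<2\alpha\|u\|^2,\\
&\langle x_i^*,v\rangle+r_i<0\quad(i\in I(\bar x,u)).
\end{aligned}\tag{4.2}
$$

**Remark 4.1.** This contains [12, Theorem 3.2]. If $v_0$ solved (1.1), we could choose real $r_j\ge\varphi^{00}_{j,+}(\bar x;u)$ preserving those inequalities. Since $\langle x_j^*,v_0\rangle\le\varphi_j^0(\bar x;v_0)$, the vector $v_0$ would then solve (4.2). In Asplund spaces, (4.2) is formed with single limiting subgradients rather than with Clarke derivatives.

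**Proof of Theorem 4.1.** Discard the inactive constraints. Replace $C$ by $\operatorname{cl}C$ and each $g_i$ by $g_i+\|\cdot-\bar x\|^3$. A new feasible point $x\ne\bar x$ near $\bar x$ has $g_i(x)<0$ for all $i$, so it is a limit of old feasible points. By continuity, (2.1) persists.

The added term is $o(\|x-\bar x\|^2)$ and is strictly differentiable at $\bar x$ with zero derivative. Hence it changes none of $\partial g_i(\bar x)$, $g_i^0$ and $g^{00}_{i,+}$. Closing $C$ does not change $T^2_\tau(C;u)$. Now (H1) and (H2) hold.

For $j\in P$, we have $(0,r_j)\in T^2_\tau(E_j;u)$. If $\varphi_j^0(\bar x;u)<0$, then $(0,0)\in T^2_\tau(E_j;u)$. In that case, the points used to define $N_j(u)$ are eventually interior to $E_j$, so $N_j(u)=\{0\}$.

Apply Theorem 3.2 with these vectors and with $(v_0,0)$ for $E_0$. For $v\in V$, the term $\langle\xi_0,v-v_0\rangle$ in (3.6) is nonpositive. By (N3), we obtain (4.1). For the convex choice of $V$, treat $\operatorname{cl}C$ as the set $B$ and take $E_0=X\times\{0\}$.

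In either case, if all $\lambda_j$ vanished, then all $\xi_j$ would vanish too, which is excluded. Finally, a solution of (4.2) would violate (4.1) by the Cauchy–Schwarz inequality. ■

**Example 4.2.** Let $X=C=\mathbb R^2$, $\bar x=0$, $f_1=x_1^2-|x_2|$ and $f_2=x_2^2-x_1^2$. The critical directions are $u=(u_1,0)$. For $u_1\ne0$, the first inequality in (1.1) is $|v_2|+2u_1^2\le0$, so the condition of [12] is satisfied.

However, $\partial f_1(0)=\{(0,\pm1)\}$ and $\partial f_2(0)=\{0\}$. For either choice of $x_1^*$, the system $\pm v_2+2u_1^2\le0$, $-2u_1^2\le0$ has a solution. Theorem 4.1 therefore shows that $0$ is not a strict minimum of order two.

**Remark 4.2.** For $C=X$ and strictly differentiable data, (4.1) gives the multiplier rule of [12, Theorem 4.1] in every Banach space. Gâteaux differentiability, as assumed there, is not sufficient. Take

$$
f_1=x_2-3x_1^2+4\min\{x_1^2,2|x_2|\},\qquad f_2=x_1^2-x_2.
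$$

Considering $x_2\le x_1^2/2$ and $x_2\ge x_1^2/2$ separately gives $\max\{f_1,f_2\}\ge(x_1^2+|x_2|)/3$. The gradients at $0$ are $(0,1)$ and $(0,-1)$, which forces $\lambda_1=\lambda_2$. But the Páles–Zeidan derivatives in the critical direction $(1,0)$ are $-6$ and $2$.

## 5. Second-order necessary and sufficient conditions without constraint qualifications

We return to the general problem (MP). A Fritz John rule can be satisfied with $\lambda_J=0$ for reasons unrelated to the objective. The following condition excludes this defect, because its positive term is not multiplied by $\|\lambda_J\|$. The use of finite-dimensional subspaces follows the first-order fuzzy rule in [3].

**Definition 5.1.** Let $\beta>0$ and $\delta\in(0,1)$. Condition $\mathrm{KKT}(\beta,\delta)$ holds at $\bar x$ if there is $\rho>0$ with the following property. Let $z\in X$ satisfy $0<t:=\|z-\bar x\|\le\rho$, let $(z_j,y_j)\in E_j$ $(j\in L)$, and let $Z\subset X$ be a finite-dimensional subspace. Then there are $(x_j,w_j)\in E_j$ and $(\xi_j,-\lambda_j)\in N(E_j;(x_j,w_j))$ such that

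$$
\|x_j-z\|\le\|z_j-z\|+2\delta t,\qquad\|w_j\|\le\|y_j\|+2\beta t^2,\qquad\|\lambda_J\|\le1,
$$

$$
\sum_{j\in L}\big(\langle\lambda_j,y_j\rangle+\langle\xi_j,x-z_j\rangle\big)\ge\beta t^2-\frac{2\beta t}{\delta}\|x-z\|\quad(\forall x\in B\cap Z).\tag{5.1}
$$

To read (5.1), take $B=X$, $z\in Z$, $z_j=z$ and $y_j=\varphi_j(z)$, when these choices are admissible. It says that the Lagrangian at $z$, feasible or not, is at least $\beta t^2$, while the stationarity residual on $Z$ is at most $2\beta t/\delta$.

**Theorem 5.1.** *Assume that the functions $d_k$ are lower semicontinuous, which is automatic when the $Y_k$ are finite-dimensional or the $f_k$ are continuous on $X$.*

(i) *If* (2.1) *holds and $\beta<\alpha(1-\delta)^2$, then $\mathrm{KKT}(\beta,\delta)$ holds. Under* (W), *one can also take $Z=X$.*

(ii) *If $\mathrm{KKT}(\beta,\delta)$ holds, then* (2.1) *holds with constant $\beta$.*

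*Thus $\bar x$ is a strict local Pareto minimum of order two if and only if some $\mathrm{KKT}(\beta,\delta)$ holds. The suprema of the admissible $\alpha$ and $\beta$ coincide.*

**Proof.** (i) Choose $\beta'$ with $\beta<\beta'<\min\{2\beta,\alpha(1-\delta)^2\}$. Choose $\rho$ so that (2.1) is valid for $\|x-\bar x\|\le2\rho$. Put $c=\beta't^2$ and $\eta=\beta't/\delta$. If $\|x-z\|>\delta t$, then $\eta\|x-z\|>c$. Otherwise, for $x\in M$, we have $\Phi(x)\ge\alpha(1-\delta)^2t^2>c$. Hence (3.1) holds.

Enlarge $Z$ to contain $\bar x$. With $B\cap Z$ in place of $B$, condition (W) holds in the norm topology. Apply Proposition 3.1 with $\kappa=1$, and divide the normals by $1+\varepsilon$. For small $\varepsilon$, (a)–(c) give all the required inequalities. If (W) holds for $B$ itself, the intersection with $Z$ is unnecessary.

(ii) Let $z\in M$ satisfy $0<\|z-\bar x\|\le\rho$ and $\Phi(z)<\infty$. Take $z_j=z$, $y_i=0$, any $y_k\in\varphi_k(z)+K_k$, and $Z\ni z$. At $x=z$, (5.1) gives

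$$
\|y_J\|\ge\langle\lambda_J,y_J\rangle\ge\beta\|z-\bar x\|^2.
$$

Taking the infimum over $y_J$ proves (2.1). The last assertion follows by letting $\delta\downarrow0$ in (i). ■

The substance of Theorem 5.1 is part (i). The condition uses data at nearby points, and the next example shows why second-order data at $\bar x$ cannot suffice.

**Example 5.2.** Let $X=\mathbb R$, $\bar x=0$, $f=-x^2$ and $g=\pm x^4$. The two problems have the same Clarke and Páles–Zeidan derivatives at $0$, and (1.1) is inconsistent for both.

For $g=-x^4$, the choices $z_j=x=z$ and $y_j=\varphi_j(z)$ turn (5.1) into $-\lambda z^2-\mu z^4\ge\beta z^2$. This is impossible, and indeed $0$ is not a minimum. For $g=x^4$, the origin is a strict minimum. The same $z_j,y_j$ then satisfy (5.1) with $\lambda=0$ and $\mu=\beta/z^2$, provided $\delta\le1/2$.

## 6. Conclusions

Under (H1) and (H2), strict minimality of order two yields a nontrivial second-order multiplier rule for every closed convex objective cone, in each nonzero direction admitting second-order tangent vectors. In separable spaces, the order cannot be weakened for an objective cone that is not normally compact, and (H1) cannot be removed. The rule contains and strictly strengthens the main theorem of [12]. Without (H1) and (H2), the approximate condition of Section 5 still characterizes strict minimality of order two, provided the functions $d_k$ are lower semicontinuous.
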